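# Asymptotically Optimal Algorithms for Bandits with Adversarial Availability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits in which an adversary decides at each round which arms are available. This covers sleeping bandits and finite-armed linear contextual bandits with adversarial contexts. We determine the optimal coefficient of $\log T$ in the regret of both problems. It is the value of a convex program on the tree of orders in which the available sets can appear. For unstructured exponential family rewards it has a closed form, and KL-UCB attains it. For linear Gaussian rewards, one anytime algorithm attains it on every instance when each available set spans the feature space. Without spanning, it can be attained on any given instance but not always on all instances at once, and we characterize the attainable trade-offs. The upper bounds allow adaptive adversaries and ties between optimal arms.

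## 1 Introduction

In a stochastic bandit problem, an agent repeatedly draws one of $K$ arms and observes a random reward from that arm. Her regret is the expected reward that she loses by not knowing the means of the arms. On a fixed instance, good algorithms have regret of order $\log T$ after $T$ rounds, and the coefficient of $\log T$ measures how much exploration the instance requires.

Lai and Robbins (1985) found the smallest possible coefficient for unrelated arms, and KL-UCB attains it (Cappé et al., 2013). When the means are linked by a known structure, the coefficient is the value of an optimization problem (Graves and Lai, 1997). Lattimore and Szepesvári (2017) attained this value for linear bandits with a fixed set of arms.

In many applications the set of arms is not fixed. Products go out of stock, servers fail, and the advertisements that can be shown depend on the visitor. Kleinberg et al. (2010) modeled this by letting an adversary choose the available arms, and determined the regret of these *sleeping bandits* up to a constant factor. Linear contextual bandits are also commonly formulated with arbitrary sets of arms (Abbasi-Yadkori et al., 2011). To our knowledge, the exact coefficient is known in these problems only when the sets are fixed or i.i.d. (Hao et al., 2020; Tirinzoni et al., 2020; Baek and Farias, 2021).

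In this paper we determine it for adversarial sets. The difficulty is one of timing. With i.i.d. sets, every set soon returns, so the agent can gather each piece of information in the set where it is cheapest. An adversary can withhold the cheap set until the information has been bought elsewhere. It can also offer that set early and then withdraw it, so that the agent must decide how much to explore for sets that she has not yet met.

Our first contribution is a lower bound $C(\mu)\log T$ that accounts for these effects under any structure. Our second is to show that it is exact in the two settings above. For sleeping bandits with means $\mu_1\ge\dots\ge\mu_K$ and divergence $\mathrm{kl}$, the optimal coefficient is
$$
\sum_{a=2}^K\sum_{j<a}\frac{\mu_j-\mu_{j+1}}{\mathrm{kl}(\mu_a,\mu_j)},\qquad\text{with }0/0=0. \tag{1}
$$
For linear bandits it is the value of a semidefinite program. We attain it with a new algorithm that divides the required information into thin slices and solves a separate copy of the planning problem in each slice. Our third contribution concerns sets that do not span the feature space. There we show that an algorithm optimal on all instances need not exist, and we identify which semicontinuous coefficient functions are attainable.

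Section 2 states the problem and Section 3 gives the lower bound. Section 4 presents the algorithms and their guarantees. Section 5 gives a model without an optimal algorithm. Section 6 proves the upper bounds and Section 7 concludes. The remaining proofs are in the Appendix.

## 2 Bandits with adversarial availability

The rewards of arms $a\in\{1,\dots,K\}$ come from a canonical one-parameter exponential family with an open interval $I$ of means. We write $\mathrm{kl}(x,y)$ for the Kullback–Leibler divergence between the members with means $x$ and $y$. The vector of means $\mu$ is unknown and lies in a known set $\Theta\subseteq I^K$. The lower bound holds for every $\Theta$, and the upper bounds concern two models.

- In the **unstructured model**, $\Theta=I^K$.
- In the **linear model**, rewards are Gaussian with variance one and $\Theta$ is a linear subspace of $\mathbb R^K$. Arms with features $\phi_a\in\mathbb R^p$ give $\Theta=\{(\langle\phi_a,\theta\rangle)_a:\theta\in\mathbb R^p\}$.

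In the linear model, a set of arms is *spanning* if $0$ is the only element of $\Theta$ that vanishes on it. This holds when its features span $\mathbb R^p$.

### 2.1 The sequential decision problem

The agent knows a family $\mathcal S$ of $m$ nonempty sets that covers the arms. At round $t$, an adversary reveals $S_t\in\mathcal S$. The agent draws $A_t\in S_t$ and observes a fresh reward with mean $\mu_{A_t}$. Let $N_a(t)$ and $\hat\mu_a(t)$ be the number of draws and the empirical mean of arm $a$ after $t$ rounds.

Put $\mu^\star(S)=\max_{a\in S}\mu_a$ and $\Delta_a(S)=\mu^\star(S)-\mu_a$ for $a\in S$. Arm $a$ is *optimal in $S$* if $\Delta_a(S)=0$. The regret is $\mathbb E_\mu\sum_{t\le T}\Delta_{A_t}(S_t)$.

Let $R_T^{\rm det}(\mu)$ be the largest regret over deterministic sequences of sets. Let $R_T^{\rm ad}(\mu)\ge R_T^{\rm det}(\mu)$ be the supremum over adaptive adversaries, which know $\mu$ and see the whole past. Our lower bounds concern $R_T^{\rm det}$ and allow the algorithm to know $T$. Our upper bounds concern $R_T^{\rm ad}$ and use *anytime* algorithms, which do not know $T$.

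### 2.2 Allocations and plans

A *node* is a nonempty list $\sigma=(S^1,\dots,S^i)$ of distinct members of $\mathcal S$. We write $S(\sigma)$ for its last set, $\mathcal A(\sigma)$ for the union of its sets, and $\tau\preceq\sigma$ if the node $\tau$ is a prefix of $\sigma$. Let $O_\mu(\sigma)$ be the set of arms that are optimal in at least one set of $\sigma$.

Suppose that the sets of $\sigma$ are shown in turn, each for a long time. The means of the arms in $O_\mu(\sigma)$ are then learned for free. The alternatives that still have to be excluded form the set
$$
\Lambda_\mu(\sigma)=\big\{\lambda\in\Theta:\ \lambda=\mu\text{ on }O_\mu(\sigma),\ \ \lambda^\star(S(\sigma))>\mu^\star(S(\sigma))\big\}.
$$

An *allocation* for $\mu$ is an array of numbers $\eta_a(\sigma)\ge0$, which vanish unless $a$ is a suboptimal arm of $S(\sigma)$. It prescribes $\eta_a(\sigma)\log T$ draws of $a$ at node $\sigma$. Its cumulative amounts are $n_a(\sigma)=\sum_{\tau\preceq\sigma}\eta_a(\tau)$. It is *feasible* if
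$$
\sum_a n_a(\sigma)\,\mathrm{kl}(\mu_a,\lambda_a)\ge1\qquad\text{for all nodes }\sigma\text{ and all }\lambda\in\Lambda_\mu(\sigma). \tag{2}
$$
We define
$$
\mathrm{cost}_\mu(\eta)=\max_\sigma\sum_{\tau\preceq\sigma}\sum_{a\in S(\tau)}\eta_a(\tau)\Delta_a(S(\tau)),
\qquad
C(\mu)=\min_{\eta\text{ feasible}}\mathrm{cost}_\mu(\eta). \tag{3}
$$
Giving $1/\mathrm{kl}(\mu_a,\mu^\star(S(\sigma)))$ to every suboptimal arm at every node is feasible. The feasible set is closed and the cost has compact sublevel sets, so the minimum exists. For $m=1$, (3) is the program of Graves and Lai.

An agent cannot base her exploration on the means of arms that she has never been offered. A *plan* on $\Theta_0\subseteq\Theta$ is a family $(\eta^\mu)_{\mu\in\Theta_0}$, with each $\eta^\mu$ feasible for $\mu$, such that
$$
\eta^\mu(\sigma)=\eta^{\mu'}(\sigma)\qquad\text{whenever }\mu=\mu'\text{ on }\mathcal A(\sigma). \tag{4}
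$$
This is a nonanticipativity constraint of the kind used in multistage optimization (Rockafellar and Wets, 1976).

**The unstructured model.** The *levels* of arm $a$ are the distinct values $x_{a,1}>\dots>x_{a,r_a}$ of $\mu^\star(S)$ over the sets $S\ni a$ in which $a$ is suboptimal. Put $x_{a,r_a+1}=\mu_a$. For $S\ni a$,
$$
\Delta_a(S)=\sum_{i\le r_a}(x_{a,i}-x_{a,i+1})\,\mathbf 1\{\mu^\star(S)\ge x_{a,i}\}. \tag{5}
$$

**Proposition 1.** *In the unstructured model,*
$$
C(\mu)=\sum_{a=1}^K\sum_{i=1}^{r_a}\frac{x_{a,i}-x_{a,i+1}}{\mathrm{kl}(\mu_a,x_{a,i})}.
$$

If $\mathcal S$ contains all pairs of arms, this is (1).

**The linear model.** Two vectors of $\Theta$ lie in the same *cell* if they order the arms in the same way, ties included.

**Proposition 2.** *In the linear model, an allocation is feasible if and only if, for every node $\sigma$ and every suboptimal arm $b$ of $S(\sigma)$,*
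$$
\sum_a n_a(\sigma)\,v_a^2\ \ge\ \frac{2v_b^2}{\Delta_b(S(\sigma))^2}\qquad\text{for all }v\in\Theta\text{ that vanish on }O_\mu(\sigma). \tag{6}
$$
*Moreover, $C$ is continuous on each cell.*

Thus (3) is a finite semidefinite program in this model. Both propositions are proved in Appendix A.

### 2.3 Related work

Kleinberg et al. (2010) bound the regret of sleeping bandits by a multiple of $\sum_j(\mu_j-\mu_{j+1})^{-1}\log T$, and prove a lower bound of the same order for Bernoulli means bounded away from $0$ and $1$. The decomposition (5) comes from their analysis. Their lower bound involves only neighboring arms, whereas (1) involves every pair. Chatterjee et al. (2017) give logarithmic bounds for Thompson sampling in the same problem. Later work treats preference feedback (Saha and Gaillard, 2021), other notions of regret (Gaillard et al., 2023) and matching markets (Uba and Yamaguchi, 2026), and is concerned with the order of the regret.

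Exact coefficients for structured problems are obtained by Lattimore and Szepesvári (2017), Combes et al. (2017) and Kirschner et al. (2021), and in general decision problems by Dong and Ma (2023) and Wagenmaker and Foster (2023). Hao et al. (2020) and Tirinzoni et al. (2020) treat linear bandits with finitely many i.i.d. contexts. Baek and Farias (2021) show that KL-UCB is optimal for Bernoulli arms with i.i.d. sets. In all these works the agent faces the same decision problem at every round, so a single static allocation suffices.

We borrow from this literature the scheme of estimating the instance, exploring according to the estimate, and guarding against errors with a confidence set. The program (3), the constraint (4) and the division into slices are what we add in order to handle an adversary.

## 3 Regret Lower Bound

An algorithm is *uniformly efficient* if $R_T^{\rm det}(\mu)=o(T^\alpha)$ for all $\mu\in\Theta$ and $\alpha>0$.

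Given a node $\sigma=(S^1,\dots,S^i)$, let the adversary start by showing $S^1,\dots,S^i$ in consecutive blocks of $\lfloor T/m\rfloor$ rounds. If $a$ is a suboptimal arm of $S^i$, let $\eta^{\mu,T}_a(\sigma)$ be its expected number of draws in block $i$, divided by $\log T$. Otherwise put $\eta^{\mu,T}_a(\sigma)=0$. These allocations are asymptotically feasible.

**Lemma 3 (Information needed at a node).** *For a uniformly efficient algorithm, every $\mu$, every node $\sigma$ and every $\lambda\in\Lambda_\mu(\sigma)$,*
$$
\liminf_T\ \sum_{\tau\preceq\sigma}\sum_a\eta^{\mu,T}_a(\tau)\,\mathrm{kl}(\mu_a,\lambda_a)\ge1 .
$$

**Theorem 4 (Regret lower bound).** *Every uniformly efficient algorithm satisfies*
$$
\liminf_T\frac{R_T^{\rm det}(\mu)}{\log T}\ge C(\mu)\qquad\text{for all }\mu\in\Theta .
$$
*Moreover, let $c(\mu)=\limsup_TR_T^{\rm det}(\mu)/\log T$. There is a plan on $\{\mu:c(\mu)<\infty\}$ with $\mathrm{cost}_\mu(\eta^\mu)\le c(\mu)$ throughout this set.*

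The proofs are in Appendix B. They are unaffected if a fixed finite sequence of sets precedes the blocks, because this adds only $O(1)$ to the divergences. For an anytime algorithm, we can therefore append worst orders at rapidly growing horizons. This gives one infinite sequence on which the limit superior of the regret divided by $\log T$ is at least $C(\mu)$.

## 4 Algorithms

Both algorithms use the threshold $f(t)=\log t+\sqrt{\log t}$, with $f(0)=0$.

### 4.1 KL-UCB

At round $t+1$, KL-UCB draws an arm of $S_{t+1}$ that maximizes
$$
U_a(t)=\sup\big\{y\in\bar I:\ N_a(t)\,\mathrm{kl}(\hat\mu_a(t),y)\le f(t)\big\}.
$$
Here $U_a(t)=+\infty$ if $N_a(t)=0$, and $\mathrm{kl}$ is extended to the boundary of $I$ as in Cappé et al. (2013). The algorithm does not need to know $\mathcal S$.

**Theorem 5 (Optimality in the unstructured model).** *For every $\mu\in I^K$, KL-UCB satisfies $R_T^{\rm ad}(\mu)/\log T\to C(\mu)$.*

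*Moreover, consider a deterministic sequence in which every $S\in\mathcal S$ occurs $T^{1-o(1)}$ times among the first $T$ rounds, and let $z_a=\min_{S\ni a}\mu^\star(S)$. On this sequence the regret is at most*
$$
\sum_{a:\,z_a>\mu_a}\frac{z_a-\mu_a}{\mathrm{kl}(\mu_a,z_a)}\,\log T+o(\log T).
$$

The upper bound in the first statement combines (5) with the usual analysis of KL-UCB. The new point is that Theorem 4 matches it. The second statement extends the i.i.d. bound of Baek and Farias (2021), and shows that KL-UCB pays the larger coefficient only when some set is rare.

### 4.2 Sliced Exploration

We now work in the linear model. An adversary need not show the sets in long blocks. It can interleave them, or withdraw a set just before the agent has finished exploring it. We therefore run many small copies of a plan, called *slices*. Slice $j$ supplies about $j^2$ of the $\log t$ units of information required at time $t$, and follows its own path through the tree of nodes. After $t\ge1$ rounds, the slices in use are those with index at most
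$$
J(t)=\big\lceil(3\log t)^{1/3}+(\log t)^{1/4}\big\rceil ,
$$
and we put $J(0)=0$.

When the path of slice $j$ reaches a node $\sigma$, the slice carries out a *job* in two stages.

1. It draws $j$ times each arm $a\in S(\sigma)$ that is new to the slice. It records the average $y_a$ of these rewards, rounded to the nearest multiple of $\varepsilon_j=j^{-1/3}$. From $(y_a)_{a\in\mathcal A(\sigma)}$ it computes an estimate $\lambda^\sigma\in\Theta$.
2. It draws $j^3$ times each arm that is optimal in $S(\sigma)$ under $\lambda^\sigma$. It draws every other arm $a\in S(\sigma)$ exactly $\lceil j^2\min\{\eta^{\lambda^\sigma}_a(\sigma),j\}\rceil$ times.

The estimate $\lambda^\sigma$ is defined in Appendix C. It never revises a coordinate that the slice has already estimated, and it detects ties. Because of the rounding, it takes countably many values, so no measurability is required of the plan.

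Outside jobs, the algorithm uses an elimination rule. Let
$$
D_t(\lambda)=\tfrac12\sum_aN_a(t)\,(\hat\mu_a(t)-\lambda_a)^2 .
$$
An arm $a\in S$ is *plausible* at round $t+1$ if $\lambda_a=\lambda^\star(S)$ for some $\lambda\in\Theta$ with $D_t(\lambda)\le f(t)$.

> **Algorithm: Sliced Exploration**
>
> *Parameter:* a plan on $\Theta$. *Initialization:* all paths are empty and no job is open.
>
> At round $t+1$, observe $S=S_{t+1}$ and proceed as follows.
>
> 1. If no job is open for $S$, look for the smallest $j\le J(t)$ such that slice $j$ has no open job and $S$ is not on its path. If there is one, append $S$ to its path and open a job for $S$ in that slice.
> 2. If a job is open for $S$, make its next draw. Close the job if that was its last draw.
> 3. Otherwise this is a *default round*. Draw a plausible arm of $S$ with the smallest $N_a(t)$, or any arm of $S$ if none is plausible.

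We call a function $c:\Theta\to[0,\infty)$ *regular* if its restriction to each cell is upper semicontinuous.

**Theorem 6 (Attainable coefficients in the linear model).** *For a regular function $c$, the following are equivalent.*

- *(a) Some algorithm, which may know $T$, has $\limsup_TR_T^{\rm det}(\mu)/\log T\le c(\mu)$ for all $\mu\in\Theta$.*
- *(b) Some plan on $\Theta$ has $\mathrm{cost}_\mu(\eta^\mu)\le c(\mu)$ for all $\mu\in\Theta$.*
- *(c) Some anytime algorithm has $\limsup_TR_T^{\rm ad}(\mu)/\log T\le c(\mu)$ for all $\mu\in\Theta$.*

*Sliced Exploration satisfies (c) when it is run with a plan as in (b).*

In particular, neither an unknown horizon nor an adaptive adversary changes the attainable regular coefficients.

**Corollary 7 (Optimality in the linear model).**

- *(i) For each $\mu^0\in\Theta$, some uniformly efficient anytime algorithm has $R_T^{\rm ad}(\mu^0)/\log T\to C(\mu^0)$.*
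- *(ii) If every $S\in\mathcal S$ is spanning, a single anytime algorithm has $R_T^{\rm ad}(\mu)/\log T\to C(\mu)$ for all $\mu\in\Theta$.*

*Proof.* By Theorems 4 and 6, it suffices to exhibit plans whose cost is regular and equals $C$ where required.

For (ii), two vectors of $\Theta$ that agree on some $\mathcal A(\sigma)$ are equal. Any choice of minimizers in (3) is therefore a plan. Its cost $C$ is regular by Proposition 2.

For (i), let $\eta^0$ attain $C(\mu^0)$, and let $\Delta^0$ denote the gaps of $\mu^0$. Say that $\mu$ *matches* at $\sigma$ if it has the same optimal arms as $\mu^0$ in every set of $\sigma$. For a suboptimal arm $b$ of $S=S(\sigma)$, put
$$
\eta_b^\mu(\sigma)=
\begin{cases}
\eta^0_b(\sigma)+2\big(\Delta_b(S)^{-2}-\Delta_b^0(S)^{-2}\big)_+&\text{if $\mu$ matches at $\sigma$},\\
2\Delta_b(S)^{-2}&\text{otherwise}.
\end{cases}
$$
This satisfies (4). If $\mu$ matches at $\sigma$, it matches at every prefix, so (6) follows from (6) for $\eta^0$ together with the added term. Otherwise (6) is immediate. The cost is continuous on each cell and equals $C(\mu^0)$ at $\mu^0$. ∎

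## 5 A Model Without an Optimal Algorithm

By Theorem 4 and Corollary 7(i), $C(\mu)$ is the best coefficient at $\mu$ in every linear model. We now show that the spanning assumption cannot be removed from Corollary 7(ii). Take
$$
\Theta=\{\lambda\in\mathbb R^6:\lambda_3=4\lambda_5,\ \lambda_6=4\lambda_2\},\qquad S=\{1,2,3\},\quad S'=\{4,5,6\},\quad\mathcal S=\{S,S'\},
$$
and consider
$$
\mu=(-2,-3,-12,-2,-3,-12),\qquad\tilde\mu=(-2,-3,-12,97,-3,-12).
$$

**Proposition 8.** *We have $C(\mu)=13/4$ and $C(\tilde\mu)\le9/4$, so that $5C(\mu)+3C(\tilde\mu)\le23$. However, for every uniformly efficient algorithm, the function $c$ of Theorem 4 satisfies $5c(\mu)+3c(\tilde\mu)\ge26$.*

*Proof.* Under $\mu$, arms $2$ and $5$ have gap $1$, and arms $3$ and $6$ have gap $10$. Write $\eta_2,\eta_3$ for the allocation at the node $(S)$, and $\eta_5,\eta_6$ for the allocation at $(S,S')$. On this branch, (6) reduces to
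$$
\eta_2\ge2,\qquad\eta_3\ge\tfrac1{50},\qquad\eta_5+16\eta_3\ge2 .
$$
The cost of the branch is $\eta_2+10\eta_3+\eta_5+10\eta_6$. Its minimum is $13/4$, at $(\eta_2,\eta_3,\eta_5,\eta_6)=(2,\frac18,0,0)$. The other branch is symmetric and has separate variables, so $C(\mu)=13/4$.

Under $\tilde\mu$, giving $2/\Delta_b^2$ to each suboptimal arm $b$ is feasible and costs $2+\frac2{10}+\frac2{100}+\frac2{109}<\frac94$.

For the last claim we may assume that $c(\mu)$ and $c(\tilde\mu)$ are finite, and take the plan of Theorem 4. The two instances agree on $S$, so by (4) they share the same $\eta_3$. Hence
$$
c(\mu)\ge2+10\eta_3+(2-16\eta_3)=4-6\eta_3,\qquad c(\tilde\mu)\ge2+10\eta_3 .
$$
Adding five times the first inequality to three times the second gives the claim. ∎

Under $\mu$, the agent should draw arm $3$ far more than the set $S$ requires, because this is the cheapest way to prepare for $S'$. Under $\tilde\mu$, those draws are wasted. She cannot tell the two cases apart until the opportunity has passed.

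## 6 Proofs of Optimality of KL-UCB and Sliced Exploration

Section 6.1 proves Theorem 5. In Theorem 6, (c) clearly implies (a), and (a) implies (b) by Theorem 4. Sections 6.2 and 6.3 show that (b) implies (c), by bounding the regret of the jobs and of the default rounds. Throughout, $\mu$ is fixed and has at least one positive gap, since otherwise the regret is zero.

### 6.1 KL-UCB draws each arm rarely at each level

Fix an arm $a$ and one of its levels $x$. Let $M(T)$ count the rounds $t\le T$ with $A_t=a$ and $\mu^\star(S_t)\ge x$. By (5), Proposition 1 and Theorem 4, the first statement of Theorem 5 follows if, uniformly over adversaries,
$$
\mathbb E\,M(T)\le\frac{\log T}{\mathrm{kl}(\mu_a,x)}+o(\log T). \tag{7}
$$

We generate the rewards from one i.i.d. sequence per arm, and write $\hat\mu_{b,n}$ for the mean of the first $n$ rewards of arm $b$. Take $\epsilon>0$ such that $\mu_a+\epsilon<x-\epsilon$ and $\mu_b-\epsilon\in I$ for all $b$. If round $t+1$ is counted by $M(T)$, then either $U_b(t)<\mu_b-\epsilon$ for some $b$, or $U_a(t)\ge x-\epsilon$.

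In the first case, some $n\ge1$ satisfies $\hat\mu_{b,n}<\mu_b-\epsilon$ and $n\,\mathrm{kl}(\hat\mu_{b,n},\mu_b-\epsilon)>f(t)$. In an exponential family, $\mathrm{kl}(u,w)\ge\mathrm{kl}(u,v)+\mathrm{kl}(v,w)$ for $u\le v\le w$. By the Chernoff bound, the first case therefore has probability at most
$$
e^{-f(t)}\sum_b\sum_{n\ge1}e^{-n\,\mathrm{kl}(\mu_b-\epsilon,\mu_b)},
$$
which is summable in $t$.

Let $M'(T)$ count the rounds $t+1\le T$ with $A_{t+1}=a$ and $U_a(t)\ge x-\epsilon$. Each value of $N_a(t)$ occurs in at most one of them. Hence
$$
M'(T)\le1+Y+\frac{f(T)}{\mathrm{kl}(\mu_a+\epsilon,x-\epsilon)},\qquad Y=\#\{n\ge1:\hat\mu_{a,n}>\mu_a+\epsilon\}. \tag{8}
$$
The Chernoff bound gives $\mathbb EY<\infty$. Letting $T\to\infty$ and then $\epsilon\to0$ proves (7).

For the second statement, it suffices by (5) and (7) to show that $\mathbb EM'(T)=o(\log T)$ for every level $x>z_a$. As in Luedtke et al. (2019), we use a lower bound on the number of draws to show that costly draws are rare. Reduce $\epsilon$ if necessary, and choose $z_a<y'<y<x-\epsilon$. We work on the almost sure event that $\hat\mu_{b,n}\to\mu_b$ for every $b$.

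Let $S\ni a$ have $\mu^\star(S)=z_a$. This set occurs $t^{1-o(1)}$ times by round $t$. So in some round $s+1\le t$ it is shown and the drawn arm $b$ has $N_b(s)\ge t^{1-o(1)}$. Then $f(s)\sim\log t$, and $U_a(s)\le U_b(s)<y'$ for large $t$. Thus $N_a(s)\,\mathrm{kl}(\hat\mu_a(s),y')>f(s)$. This forces $N_a(s)\to\infty$, and so
$$
N_a(t)\ge N_a(s)\ge(1-o(1))\frac{\log t}{\mathrm{kl}(\mu_a,y')} .
$$
Since $\mathrm{kl}(\mu_a,y)>\mathrm{kl}(\mu_a,y')$, we get $U_a(t)\le y$ for all large $t$. Therefore $M'(T)/\log T\to0$ almost surely. By (8) and dominated convergence, its expectation also tends to zero. ∎

### 6.2 Jobs cost no more than the plan

From now on, constants and asymptotic notation may depend on $\mu$, $\Theta$, $\mathcal S$ and $c$, but never on the adversary.

Let $G_j$ be the event that every $y_a$ computed by slice $j$ satisfies $|y_a-\mu_a|\le\varepsilon_j$. The rounds that enter $y_a$ are designated before their rewards are seen, and rounding changes the average by at most $\varepsilon_j/2$. Hence
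$$
\mathbb P(G_j^c)\le2K\exp(-j^{1/3}/8). \tag{9}
$$
On $G_j$, the whole path of the slice is consistent with one instance close to $\mu$.

**Lemma 9.** *There are constants $j_0$ and $\kappa_0$ with the following property. Suppose that $j\ge j_0$, that $G_j$ holds and that slice $j$ has computed $\lambda^\sigma$. Then some $\mu'$ in the cell of $\mu$ satisfies $\|\mu'-\mu\|_\infty\le\kappa_0\varepsilon_j$ and agrees with $\lambda^\tau$ on $\mathcal A(\tau)$ for every $\tau\preceq\sigma$.*

The proof is in Appendix C. Let $\Delta'$ denote the gaps of $\mu'$. As $j\to\infty$, uniformly over such $\mu'$, we have
$$
\Delta'_a(S)=(1+O(\varepsilon_j))\,\Delta_a(S),\qquad\mathrm{cost}_{\mu'}(\eta^{\mu'})\le c(\mu')\le c(\mu)+o(1), \tag{10}
$$
where the last inequality uses regularity. After increasing $j_0$, the entries of $\eta^{\mu'}$ are thus bounded by a constant, and the truncation at $j$ is inactive. By (4), $\eta^{\lambda^\tau}(\tau)=\eta^{\mu'}(\tau)$. So the second stage of the job at each $\tau\preceq\sigma$ prescribes
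$$
j^3\text{ draws of each optimal arm of }S(\tau),\qquad\big\lceil j^2\eta_a^{\mu'}(\tau)\big\rceil\text{ draws of each other arm }a\in S(\tau). \tag{11}
$$

**Lemma 10.** *The expected regret of the draws made by jobs in the first $T$ rounds is at most $(c(\mu)+o(1))\log T$.*

*Proof.* Slice $j$ makes at most $Kj$ draws in first stages and at most $mKj^3$ in second stages. By (9), the slices with $j<j_0$ and the slices for which $G_j$ fails contribute $O(1)$ in expectation.

For any other slice, apply Lemma 9 at the last node where it has computed an estimate, if there is one. By (10) and (11), its regret is at most
$$
O(j)+j^2(1+O(\varepsilon_j))\,\mathrm{cost}_{\mu'}(\eta^{\mu'})\le j^2\,(c(\mu)+o(1)).
$$
This also holds if its last job is unfinished. The lemma follows because $\sum_{j\le J(T)}j^2\sim\log T$. ∎

### 6.3 Default rounds cost $o(\log T)$

For a set $A$ of arms, write $\|u\|_A=\max_{a\in A}|u_a|$ and $Z(A)=\{u\in\Theta:u=0\text{ on }A\}$. We use the following fact for finitely many subspaces $L\subseteq\Theta$, so one constant $\kappa$ serves for all of them and for all $A$.

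> **(E)** Every $u\in L+Z(A)$ agrees on $A$ with some $w\in L$ such that $\|w\|_\infty\le\kappa\|u\|_A$.

This holds because restriction to $A$, viewed as a map from $L$ onto its image, has a linear right inverse.

We first measure the information that one slice supplies.

**Lemma 11.** *There is a constant $\kappa_1$ with the following property. Suppose that $j\ge j_0$, that $G_j$ holds and that slice $j$ has finished a job for $S$. Let $N_a^{(j)}$ count its draws of arm $a$ so far. Let $b$ be suboptimal and $b^\star$ optimal in $S$. Then every $u\in\Theta$ with $u_b-u_{b^\star}\ge\Delta_b(S)$ satisfies*
$$
\sum_aN^{(j)}_a\,u_a^2\ \ge\ 2j^2(1-\kappa_1\varepsilon_j).
$$

*Proof.* Let $\sigma$ be the node of this job. All earlier jobs of the slice are finished too. Take $\mu'$ from Lemma 9, and put $O=O_\mu(\sigma)=O_{\mu'}(\sigma)$. Let $Q(u)=\sum_an_a(\sigma)u_a^2$, where $n_a(\sigma)$ are the cumulative amounts of $\eta^{\mu'}$. By (11),
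$$
\sum_aN_a^{(j)}u_a^2\ge j^2\big(Q(u)+j\|u\|_O^2\big). \tag{12}
$$

By (E) with $L=\Theta$, write $u=v+w$ with $v\in Z(O)$ and $\|w\|_\infty\le\kappa\|u\|_O$. Then $v_{b^\star}=0$, and (6) for $\mu'$ gives $|v_b|\le\Delta_b'(S)\sqrt{Q(v)/2}$. The function $\sqrt Q$ is a seminorm with bounded coefficients. So, for some constant $B$,
$$
\begin{aligned}
\Delta_b(S)\le|v_b|+2\|w\|_\infty
&\le\Delta'_b(S)\sqrt{Q(u)/2}+B\|u\|_O\\
&\le\Big(\frac{\Delta_b'(S)^2}2+\frac{B^2}j\Big)^{1/2}\big(Q(u)+j\|u\|_O^2\big)^{1/2},
\end{aligned}
$$
by the Cauchy–Schwarz inequality. By (10), it follows that $Q(u)+j\|u\|_O^2\ge2(1-\kappa_1\varepsilon_j)$ for a suitable $\kappa_1$. Now apply (12). ∎

We also need a deviation inequality, which is proved in Appendix D.

**Lemma 12.** *Let $\ell_t=1+\log t$. For every algorithm, every adversary and every real $x$,*
$$
\mathbb P\Big(\exists\,t\ge1:\ D_t(\mu)\ge\big(1+\ell_t^{-1}\big)\big(x+3K\log(4\ell_t)\big)\Big)\le e^{-x}.
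$$

**Lemma 13.** *The expected number of default rounds up to $T$ in which a suboptimal arm is drawn is $o(\log T)$.*

*Proof.* We have $f(t)/(1+\ell_t^{-1})\ge f(t)-2$. Lemma 12 therefore gives
$$
\mathbb P(D_t(\mu)>f(t))\le e^2(4\ell_t)^{3K}e^{-f(t)},
$$
which is summable in $t$. It remains to count the default rounds $t+1$ with $D_t(\mu)\le f(t)$ in which a suboptimal arm $b$ is drawn. We call these rounds *mistakes*.

Consider a mistake, and let $b^\star$ be optimal in $S=S_{t+1}$. Then $b^\star$ is plausible. So $b$ is plausible too, and $N_b(t)\le N_{b^\star}(t)$. Let $\lambda$ witness the plausibility of $b$, and put $u=\lambda-\mu$. Then
$$
u_b-u_{b^\star}\ge\Delta_b(S),\qquad\sum_aN_a(t)u_a^2\le\Big(\sqrt{2f(t)}+\sqrt{2D_t(\mu)}\Big)^2. \tag{13}
$$

*A bound that always holds.* The right side of (13) is at most $8f(t)$. The left side is at least $N_b(t)(u_b^2+u_{b^\star}^2)\ge N_b(t)\Delta_b(S)^2/2$. So there are at most $K(1+16f(T)/\Delta_{\min}^2)$ mistakes up to $T$, where $\Delta_{\min}$ is the smallest positive gap.

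*A bound that holds with high probability.* Fix $\delta\in(0,1)$. By (9) and Lemma 12, there is a $j_\delta\ge j_0$ such that, with probability at least $1-2\delta$,
$$
G_j\text{ holds for all }j\ge j_\delta,\qquad D_t(\mu)\le2\log(1/\delta)+6K\log(4\ell_t)\text{ for all }t\ge1 .
$$
We work on this event, and allow constants to depend on $\delta$. The right side of (13) is then at most $2\log t+O((\log t)^{2/3})$.

At a default round, every slice $j\le J=J(t)$ has either finished a job for $S$ or has an open job for another set. At most one job is open per set, so fewer than $m$ slices are of the second kind. Different slices use different draws. Summing Lemma 11 over the slices $j\ge j_\delta$ of the first kind gives
$$
\sum_aN_a(t)u_a^2\ \ge\ \sum_{j=j_\delta}^J2j^2(1-\kappa_1j^{-1/3})-2mJ^2\ \ge\ \tfrac23J^3-O(J^{8/3}).
$$
By the definition of $J$, we have $J^3/3\ge\log t+(\log t)^{11/12}$ and $J^{8/3}=O((\log t)^{8/9})$. So the left side of (13) is at least $2\log t+(\log t)^{11/12}$ for large $t$. This contradicts the bound on the right side once $t\ge t_\delta$, for a deterministic $t_\delta$ that does not depend on the adversary.

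The expected number of mistakes up to $T$ is thus at most $t_\delta+2\delta K(1+16f(T)/\Delta_{\min}^2)$. Divide by $\log T$, let $T\to\infty$, and then let $\delta\to0$. ∎

Every round is either a draw of a job or a default round. Lemmas 10 and 13 therefore complete the proof of Theorem 6.

## 7 Conclusion

We have determined the optimal coefficient of $\log T$ under adversarial availability, for unstructured exponential family bandits and for finite-armed linear Gaussian bandits. In the first model it is optimal to explore only when the current set requires it. In the second, the agent may have to explore for sets that she has not yet seen. If the early sets do not reveal the instance, this can rule out an algorithm that is optimal everywhere.

Our guarantees are asymptotic, and we have made no attempt to reduce the lower-order terms. The program (3) has on the order of $m!$ nodes, and we do not know whether it can be solved efficiently in the linear model. Theorem 4 holds for every structure, and matching it for nonlinear structures remains open.

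## Appendix

Appendix A evaluates the program (3) in the two models. Appendix B proves the lower bound. Appendices C and D prove the two lemmas that Section 6 uses for Sliced Exploration.

### A Allocations in the two models

*Proof of Proposition 1.* By (5), the cost along the path to a node $\sigma$ equals
$$
\sum_a\sum_{i\le r_a}(x_{a,i}-x_{a,i+1})\,h_{a,i},\qquad h_{a,i}=\sum_{\tau\preceq\sigma}\eta_a(\tau)\,\mathbf 1\{\mu^\star(S(\tau))\ge x_{a,i}\}.
$$

For the lower bound, let $\sigma$ list all of $\mathcal S$ in nonincreasing order of $\mu^\star(S)$. Given $a$ and $i$, let $\tau\preceq\sigma$ end with a set $S\ni a$ such that $\mu^\star(S)=x_{a,i}$. Every set of $\tau$ has best mean at least $x_{a,i}>\mu_a$. Hence $a\notin O_\mu(\tau)$ and $h_{a,i}\ge n_a(\tau)$. Raising $\mu_a$ to any $y\in I$ with $y>x_{a,i}$ gives an element of $\Lambda_\mu(\tau)$. Letting $y\downarrow x_{a,i}$ in (2) yields $h_{a,i}\ge1/\mathrm{kl}(\mu_a,x_{a,i})$ for every feasible allocation.

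For the upper bound, define an allocation as follows. At each node where $a$ is a suboptimal arm of the last set $S$, raise $n_a$ to $1/\mathrm{kl}(\mu_a,\mu^\star(S))$ if it is smaller, and otherwise add nothing. This is feasible, because every alternative raises some suboptimal arm of $S$ above $\mu^\star(S)$. After any positive increment counted in $h_{a,i}$, we have $n_a\le1/\mathrm{kl}(\mu_a,x_{a,i})$. So $h_{a,i}\le1/\mathrm{kl}(\mu_a,x_{a,i})$ on every path. ∎

*Proof of Proposition 2.* Write $S=S(\sigma)$. Suppose that (2) holds, and let $v\in\Theta$ vanish on $O_\mu(\sigma)$ with $v_b\ne0$. Whenever $sv_b>\Delta_b(S)$, we have $\mu+sv\in\Lambda_\mu(\sigma)$, and so $s^2\sum_an_a(\sigma)v_a^2\ge2$. Letting $sv_b\downarrow\Delta_b(S)$ gives (6).

Conversely, if $\lambda\in\Lambda_\mu(\sigma)$, then $v=\lambda-\mu$ vanishes on $O_\mu(\sigma)$ and has $v_b>\Delta_b(S)$ for some suboptimal $b\in S$. So (6) implies (2).

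Finally, let $\mu$ and $\mu'$ lie in the same cell, so that they have the same optimal arms in every set. Let $\rho\ge1$ bound the ratios of their corresponding positive gaps in both directions. If $\eta$ is feasible for one of them, then $\rho^2\eta$ is feasible for the other by (6). Hence $\rho^{-3}C(\mu)\le C(\mu')\le\rho^3C(\mu)$. We can let $\rho\to1$ as $\mu'\to\mu$ within the cell. ∎

### B Proof of the lower bound

*Proof of Lemma 3.* Let $\sigma$ have length $i$ and last set $S$, and put $n=\lfloor T/m\rfloor$. Let $E$ be the event that at least $n/2$ draws of block $i$ go to arms that are optimal in $S$ under $\mu$. Under $\lambda$, each such draw loses $\lambda^\star(S)-\mu^\star(S)>0$. Markov's inequality gives
$$
\mathbb P_\mu(E^c)\le\frac{2R_T^{\rm det}(\mu)}{n\,\Delta_{\min}},\qquad\mathbb P_\lambda(E)\le\frac{2R_T^{\rm det}(\lambda)}{n\,(\lambda^\star(S)-\mu^\star(S))}.
$$
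By uniform efficiency, both probabilities are at most $T^{-1+o(1)}$.

By the chain rule, the divergence between the laws of the first $in$ rounds under $\mu$ and $\lambda$ is $\sum_a\mathbb E_\mu[N_a(in)]\,\mathrm{kl}(\mu_a,\lambda_a)$. The Bretagnolle–Huber inequality states that $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for any laws $P,P'$ and any event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Therefore
$$
\sum_a\mathbb E_\mu[N_a(in)]\,\mathrm{kl}(\mu_a,\lambda_a)\ge(1-o(1))\log T .
$$

Arms in $O_\mu(\sigma)$ contribute nothing to this sum. Any other arm is suboptimal in every block in which it is available. The algorithm does not see future sets, so such an arm has $\mathbb E_\mu[N_a(in)]=\sum_{\tau\preceq\sigma}\eta_a^{\mu,T}(\tau)\log T$. ∎

*Proof of Theorem 4.* By construction,
$$
\mathrm{cost}_\mu(\eta^{\mu,T})\le R_T^{\rm det}(\mu)/\log T. \tag{14}
$$
Suppose that the limit inferior of the right side is finite, and take a subsequence that realizes it. Along this subsequence, $\eta^{\mu,T}$ is bounded and so has a limit point. That point is feasible by Lemma 3, and its cost is at most the limit inferior. This proves the first claim.

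For the second claim, let $\Theta_0=\{c<\infty\}$. If $\mu=\mu'$ on $\mathcal A(\sigma)$, then the observations in the blocks of $\sigma$ have the same law under both, and $S(\sigma)$ has the same suboptimal arms. So the family $(\eta^{\mu,T})_{\mu\in\Theta_0}$ satisfies (4) for every $T$.

By (14), each coordinate $\eta_a^{\mu,T}(\sigma)$ with $\mu\in\Theta_0$ is bounded over $T\ge2$. By Tychonoff's theorem, this sequence of families has a cluster point $(\eta^\mu)_{\mu\in\Theta_0}$ in the product topology. Each instance of (2), each instance of (4) and each cost is continuous in finitely many coordinates. Hence the cluster point satisfies (4), is feasible by Lemma 3, and has $\mathrm{cost}_\mu(\eta^\mu)\le c(\mu)$ by (14). ∎

### C The estimates of a slice

A tie revealed by a later set can impose a linear relation on coordinates that the slice has already estimated. The following families anticipate all such relations.

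Let $\mathcal L_0$ consist of the subspaces of $\Theta$ defined by any collection, possibly empty, of equations $\lambda_a=\lambda_b$. A *child* of a node is obtained by appending one set. Working from the longest nodes to the shortest, let $\mathcal L(\sigma)$ consist of all intersections of subspaces of the form $L+Z(\mathcal A(\sigma))$, where $L\in\mathcal L_0$ or $L\in\mathcal L(\sigma')$ for a child $\sigma'$ of $\sigma$. Each $\mathcal L(\sigma)$ is finite and contains $\Theta$, and all its members contain $Z(\mathcal A(\sigma))$.

**Definition of $\lambda^\sigma$.** Let $\tau$ be $\sigma$ without its last set. If $\tau$ is empty, put $\mathcal A(\tau)=\emptyset$ and $\lambda^\tau=0$. Let $\hat L$ be the intersection of $\Theta$ with all $L\in\mathcal L(\sigma)$ that pass the test
$$
\min_{\lambda\in L}\|\lambda-y\|_{\mathcal A(\sigma)}\le\varepsilon_j .
$$
The *candidates* are the points of $\hat L$ that agree with $\lambda^\tau$ on $\mathcal A(\tau)$. Let $\lambda^\sigma$ be a candidate that minimizes $\|\lambda-y\|_{\mathcal A(\sigma)}$, chosen by any fixed rule. If there is no candidate, put $\lambda^\sigma=\lambda^\tau$. In both cases $\lambda^\sigma=\lambda^\tau$ on $\mathcal A(\tau)$.

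*Proof of Lemma 9.* Let $L_\mu(\sigma)$ be the smallest member of $\mathcal L(\sigma)$ that contains $\mu$.

On $G_j$, every member that contains $\mu$ passes the test. Suppose that a member $L$ does not contain $\mu$. Since $L\supseteq Z(\mathcal A(\sigma))$, no point of $L$ agrees with $\mu$ on $\mathcal A(\sigma)$. So $\min_{\lambda\in L}\|\lambda-\mu\|_{\mathcal A(\sigma)}$ is positive, and it exceeds $2\varepsilon_j$ for large $j$. There are finitely many pairs $(L,\sigma)$. Hence, on $G_j$ and for $j$ large enough, $\hat L=L_\mu(\sigma)$ at every node.

Put $e_0=0$ and $e_i=\kappa e_{i-1}+2$. We show by induction on the length $i$ of $\sigma$ that
$$
\lambda^\sigma\in L_\mu(\sigma),\qquad\|\lambda^\sigma-\mu\|_{\mathcal A(\sigma)}\le e_i\varepsilon_j . \tag{15}
$$
For $i=1$, the vector $\mu$ is itself a candidate, which gives (15).

For $i>1$, the subspace $L_\mu(\sigma)+Z(\mathcal A(\tau))$ belongs to $\mathcal L(\tau)$ and contains $\mu$. It therefore contains $L_\mu(\tau)$, and hence $\lambda^\tau-\mu$. By (E), some $w\in L_\mu(\sigma)$ agrees with $\lambda^\tau-\mu$ on $\mathcal A(\tau)$ and has $\|w\|_\infty\le\kappa e_{i-1}\varepsilon_j$. Then $\mu+w$ is a candidate within distance $(\kappa e_{i-1}+1)\varepsilon_j$ of $y$. The minimizer is at least as close to $y$, which gives (15).

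Finally, let $L_0\in\mathcal L_0$ be defined by all the equations $\lambda_a=\lambda_b$ that $\mu$ satisfies. The subspace $L_0+Z(\mathcal A(\sigma))$ belongs to $\mathcal L(\sigma)$ and contains $\mu$. By (15), it contains $\lambda^\sigma-\mu$. By (E), some $\mu'\in L_0$ agrees with $\lambda^\sigma$ on $\mathcal A(\sigma)$ and has $\|\mu'-\mu\|_\infty\le\kappa e_m\varepsilon_j$.

This vector keeps every tie of $\mu$. For large $j$ it also keeps every strict inequality, so it lies in the cell of $\mu$. Since estimates are never revised, it agrees with $\lambda^\tau$ on $\mathcal A(\tau)$ for every $\tau\preceq\sigma$. ∎

### D The deviation inequality

*Proof of Lemma 12.* We use the method of mixtures (Robbins and Siegmund, 1970), with a product over arms as in Kaufmann and Koolen (2021). Let $W_a(t)=N_a(t)(\hat\mu_a(t)-\mu_a)$. Averaging $\exp(sW_a(t)-s^2N_a(t)/2)$ over $s\sim\mathcal N(0,1/\gamma)$ gives the martingale
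$$
M_a^\gamma(t)=\Big(1+\frac{N_a(t)}\gamma\Big)^{-1/2}\exp\Big(\frac{W_a(t)^2}{2(N_a(t)+\gamma)}\Big).
$$
Let $M_a=\sum_{i\in\mathbb Z}p_iM_a^{2^i}$ with $p_i=\frac13(1+|i|)^{-2}$, so that $\sum_ip_i\le1$. In each round only one of the $M_a$ changes, and its arm is chosen before the reward is seen. Hence $\prod_aM_a$ is a nonnegative martingale with initial value at most $1$.

If $N_a(t)\ge1$, choose $i$ such that $N_a(t)/(2\ell_t)<2^i\le N_a(t)/\ell_t$. Then $1+N_a(t)/2^i\le3\ell_t$ and $|i|\le2\ell_t$, so $p_i\ge1/(27\ell_t^2)$. Keeping only this term gives
$$
M_a(t)\ge(4\ell_t)^{-3}\exp\Big(\frac{N_a(t)(\hat\mu_a(t)-\mu_a)^2}{2(1+\ell_t^{-1})}\Big).
$$
The same bound holds if $N_a(t)=0$, because then $M_a(t)\ge1/3$. Therefore
$$
\prod_aM_a(t)\ge(4\ell_t)^{-3K}\exp\Big(\frac{D_t(\mu)}{1+\ell_t^{-1}}\Big).
$$
By Ville's inequality, the probability that the product ever reaches $e^x$ is at most $e^{-x}$. ∎
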